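\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{^{\mathsf T}}

\title{Characterizing sparse $k$-quasichordal graphs\\ by real matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chordal graphs and cycle completable graphs are the first two levels of the $k$-quasichordal hierarchy, and each is characterized by a local-to-global principle for positive semidefinite completion. We prove the corresponding theorem at level $k$, with scalar real entries and no loss in $k$, for clique-sums of cliques and graphs of maximum degree at most $(k/12)^{1/3}$. The same holds for Euclidean distance completion. The reason is that, in this range of degrees, every vertex-minimal graph of treewidth greater than $k$ is the exact support of an extreme ray of its positive semidefinite cone.
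\end{abstract}

\section{Introduction}\label{Introduction}

Chudnovsky and McInnis \cite{CM} call a graph \emph{$k$-quasichordal} if it is a clique-sum of cliques and graphs of treewidth at most $k$. For $k=1$ and $k=2$, these classes owe much of their interest to a theorem about completing matrices. The three characterizations that \cite{CM} gives for general $k$ are combinatorial. We supply the matrix condition for sparse graphs. The label $(A_k)$ is taken from \cite{CM}, and our terms are defined in Section \ref{Definitions}.

\begin{thm}\label{main}
Let $\Delta\geq 3$ and $k\geq 12\Delta^3$. Let $G$ be a clique-sum of cliques and graphs of maximum degree at most $\Delta$. The following are equivalent:
\begin{enumerate}
\item[$(0_k)$] A real $G$-partial matrix is completable whenever its restrictions to all cliques and to all induced subgraphs of treewidth at most $k$ are completable.
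\item[$(E_k)$] An assignment of squared lengths to $E(G)$ is Euclidean whenever its restrictions to all cliques and to all induced subgraphs of treewidth at most $k$ are Euclidean.
\item[$(A_k)$] $G$ is $k$-quasichordal.
\end{enumerate}
\end{thm}

The closest earlier results are the cases $k=1$ and $k=2$, which hold for all graphs. The equivalence $(0_1)\leftrightarrow(A_1)$ is the theorem of Grone, Johnson, S\'a and Wolkowicz \cite{GJSW}. The equivalence $(0_2)\leftrightarrow(A_2)$ is the theorem of Barrett, Johnson and Loewy \cite{BJL}, in the structural form of \cite{JM}. Their Euclidean versions are in \cite{BJ,JJK}. Recent work has described the discriminants of cycle completable graphs \cite{ST} and has treated operator-valued completion \cite{DR}, but we know of no earlier scalar theorem of this kind beyond level two.

The implications from $(A_k)$ are easy. Their converses say that no bounded-degree graph of large treewidth has a shortcut. For instance, if $n>768$, the $n\times n$ grid has a noncompletable partial matrix that is completable on every induced subgraph of treewidth less than $n$. The difficulty is that convexity does create shortcuts in some graphs. The graph $K_{2,3}$ has no clique cutset, yet a partial matrix on it is completable as soon as its proper restrictions are, since three pairwise intersecting intervals have a common point. We must rule this out for every minimal obstruction to treewidth at most $k$. For $k=2$, one can work from an explicit list of obstructions. As \cite{CM} observes, such a list seems very hard to obtain in general. We do without it.

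\begin{thm}\label{ray}
Let $\Delta\geq3$ and $k\geq12\Delta^3$. Suppose that $G$ has maximum degree at most $\Delta$ and treewidth greater than $k$, while every proper induced subgraph of $G$ has treewidth at most $k$. Then there is a positive semidefinite $M\in\mathcal S(G)$ of nullity $\Delta+1$ such that:
\begin{enumerate}
\item[(i)] every diagonal entry and every edge entry of $M$ is nonzero;
\item[(ii)] $\ker M$ contains a vector with no zero coordinate;
\item[(iii)] every $\Omega\in\mathcal S(G)$ with $\ker\Omega\supseteq\ker M$ is a multiple of $M$.
\end{enumerate}
\end{thm}

In particular, $M$ spans an extreme ray of the cone of positive semidefinite matrices in $\mathcal S(G)$. These rays have mostly been studied through their ranks \cite{AHMR,Lau,SUY}; here it is their supports that matter. If $G$ is $\Delta$-regular and $\Delta$-connected, an extreme ray of full support can be obtained from the orthogonal representations of Lov\'asz, Saks and Schrijver \cite{LSS}. A minimal obstruction, however, may have many small separators that cross or nest.

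In Sections \ref{Separating} and \ref{Constructing}, we use large treewidth to build a singular matrix $M$ that is generic behind every small separator. In Section \ref{Localizing}, we show that any $\Omega$ as in (iii) is a multiple of $M$ plus an error made of local pieces. In Section \ref{Deleting}, we turn a nonzero error into a vertex whose deletion leaves the treewidth greater than $k$. Theorem \ref{main} follows by duality in Section \ref{Characterizing}.

We expect Theorem \ref{main} to hold for every graph and every $k$, but we have not proved this. Our argument needs the nullity of $M$ to exceed the degrees.

\section{Definitions}\label{Definitions}

Graphs are finite and simple. Clique-sums do not delete edges, so each summand is an induced subgraph. Let $G$ have vertex set $V$. For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and put $N[X]=X\cup N(X)$. Two sets $X,X'$ \emph{touch} if $X'$ meets $N[X]$. We write $X+v$ for $X\cup\{v\}$, and we identify vertex sets with the subgraphs they induce. Recall that $|N(\cdot)|$ is submodular. We denote by $\R^X$ the space of vectors in $\R^V$ supported on $X$.

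Let $\mathcal S(G)$ be the space of real symmetric $V\times V$ matrices that vanish at all pairs of distinct nonadjacent vertices, and let $\mathcal P(G)$ be its cone of positive semidefinite matrices. The \emph{free entries} of a matrix in $\mathcal S(G)$ are those on the diagonal and the edges, each edge counted once. A \emph{$G$-partial matrix} assigns real numbers to these positions. It is \emph{completable} if it agrees there with a positive semidefinite matrix. An assignment $(\ell_{ij})_{ij\in E(G)}$ is \emph{Euclidean} if $\ell_{ij}=\|x_i-x_j\|^2$ for some points $x_i$ of a Euclidean space of any dimension.

If a symmetric matrix $M$ has nullity $d$, choose a basis of its kernel, and let $p_v\in\R^d$ list the $v$-coordinates of the basis vectors. We call the $p_v$ the \emph{points} of $M$. Kernel vectors are then linear forms on $\R^d$, by $\zeta_v=\zeta(p_v)$. A vector $y$ lies in the range of $M$ if and only if $\sum_v y_vp_v=0$.

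A \emph{haven of order $\theta$} assigns to each $D\subseteq V$ with $|D|<\theta$ a component $\beta(D)$ of $G\setminus D$, so that any two of these components touch. Seymour and Thomas \cite{SeT} proved that $G$ has a haven of order $\theta$ if and only if its treewidth is at least $\theta-1$.

Until the end of Section \ref{Deleting}, let $G$ be as in Theorem \ref{ray}. By minimality, it is connected. Put
\[
\theta=k+2,\qquad d=\Delta+1,\qquad m=3d^2,\qquad h=(d+1)(m+\Delta).
\]
Since $\Delta\geq3$, we have
\begin{equation}\label{numbers}
h+m+\Delta\leq12\Delta^3<\theta
\qquad\text{and}\qquad
m-\tbinom d2-3\Delta>d^2+3d.
\end{equation}
Fix a haven $\beta$ of order $\theta$. A set is \emph{small} if it fails to touch some $\beta(D)$. Subsets of small sets are small, while $V$ and the sets $\beta(D)$ are not. A set $A$ is \emph{tiny} if it is small and $|N(A)|\leq3\Delta$.

\section{Separating}\label{Separating}

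\begin{lmm}\label{small}
\begin{enumerate}
\item[(a)] If $|D|<\theta$, $N(X)\subseteq D$, and every component of $X\setminus D$ is small, then $X$ is small.
\item[(b)] Singletons are small. If $A,A'$ are small and $|N(A)\cup N(A')|<\theta$, then $A\cup A'$ is small.
\item[(c)] If $|N(X)|<\theta$, then $X$ or $V\setminus N[X]$ is small.
\end{enumerate}
\end{lmm}

\begin{proof}
In (a), the components of $X\setminus D$ are components of $G\setminus D$, and $\beta(D)$ is not one of them. So $\beta(D)$ misses $X\cup D\supseteq N[X]$. For (b), apply (a) with $D=N[v]$ or $D=N(A)\cup N(A')$. For (c), note that $\beta(N(X))$ lies in one of the two sets and does not touch the other.
\end{proof}

For each vertex $v$, choose a small set $A_v\ni v$ with $|N(A_v)|$ minimum and, subject to that, with $A_v$ minimal. We call $A_v$ the \emph{flap} of $v$. Since $|N(A_v)|\leq\Delta$, a union of at most three flaps is tiny.

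\begin{lmm}\label{nested}
If $u\in A_v$, then $A_u\subseteq A_v$.
\end{lmm}

\begin{proof}
The set $A_u\cup A_v$ is small and contains $v$, so $|N(A_u\cup A_v)|\geq|N(A_v)|$. By submodularity, $|N(A_u\cap A_v)|\leq|N(A_u)|$. The choice of $A_u$ gives $A_u\cap A_v=A_u$.
\end{proof}

The next lemma adapts standard constructions of linked sets \cite{DJGT,RW}.

\begin{lmm}\label{paths}
There are disjoint paths $P_1,\dots,P_d$ and $m$-element subsets $Z,I_1,\dots,I_d$ of $O=V\setminus(P_1\cup\dots\cup P_d)$ such that:
\begin{enumerate}
\item[(a)] for each $b$, we have $I_b\subseteq N(P_b)$, and there are $m$ disjoint paths from $I_b$ to $Z$ within $O$;
\item[(b)] every tiny set contains at most $3\Delta$ vertices of $Z$.
\end{enumerate}
\end{lmm}

\begin{proof}
For any family of pairwise touching connected sets, some path meets them all \cite{RW}. Hence some path of $G$ is not small. Let $\kappa(X)$ be the minimum of $|N(A)|$ over small $A\supseteq X$. By Lemma \ref{small}(b), $\kappa(X+v)\leq\kappa(X)+\Delta$ as long as $\kappa(X)<h$. So an initial segment $P$ of our path has $h\leq\kappa(P)<h+\Delta$. Let $A$ attain $\kappa(P)$, and put $S=N(A)$.

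There are $|S|$ paths from $P$ to $S$ that have their interiors in $A\setminus P$ and are disjoint outside $P$. Otherwise, by Menger's theorem, a set $D\subseteq V\setminus P$ with $|D|<|S|$ separates $P$ from $S$. The component of $G\setminus D$ containing $P$ then lies in $A$ and contradicts the choice of $A$.

Each vertex of $P$ starts at most $\Delta$ of these paths. So we can split $P$ into segments $P_0,\dots,P_d$, each starting at least $m$ of them. Choose $m$ for each $P_b$. Let $I_b$ be the set of their second vertices and $S_b$ the set of their last vertices. Put $Z=S_0$.

For (a), it suffices to link $S_b$ to $Z$ in $G\setminus A$. Suppose instead that a set $X\subseteq V\setminus A$ with $|X|<m$ separates them there. The set $C=\beta(S\cup X)$ exists by \eqref{numbers}, and it misses $A$ because $A$ is small. It cannot have neighbors in both $S_b\setminus X$ and $Z\setminus X$. Hence $|N(C)|\leq|X|+|S|-m<|S|$. Now $V\setminus N[C]$ is small, contains $A$, and has fewer than $|S|$ neighbors, a contradiction.

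For (b), let $A'$ be tiny. Then $A\cup A'$ is small, so $|S|\leq|N(A\cup A')|\leq|S\setminus A'|+3\Delta$.
\end{proof}

\section{Constructing}\label{Constructing}

\begin{lmm}\label{generic}
Let $M\in\mathcal S(G)$ and $A\subseteq V$. Suppose that the free entries in the columns of $A$ are algebraically independent over $\mathbb Q$.
\begin{enumerate}
\item[(a)] A square submatrix with columns in $A$ is nonsingular if its nonzero entries contain a perfect matching.
\item[(b)] Let $\gamma$ have support $E\subseteq A$. If $M\gamma$ vanishes on a set $J$ that touches $E$, then
\[
|J\cap N[E]|<|E\cap N[J]|.
\]
\end{enumerate}
\end{lmm}

\begin{proof}
For (a), view a bijection from rows to columns as a union of directed paths and cycles on $V$. Two bijections give the same monomial only if they differ by reversing cycles, which preserves the sign. So nothing cancels in the determinant.

For (b), consider the submatrix with rows $J\cap N[E]$ and columns $E\cap N[J]$. It has no zero row, and it has a kernel vector with no zero coordinate. By K\H onig's theorem, its nonzero entries are covered by rows $J_1$ and columns $E_1$, where a maximum matching saturates $J_1$ and matches $E_1$ to rows outside $J_1$. The latter rows vanish outside $E_1$, so (a) forces $\gamma$ to vanish on $E_1$. Thus $E_1=\emptyset$, and every row is matched. By (a), the rows are independent. As the kernel is nonzero, there are more columns than rows.
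\end{proof}

Call a cubic form on $\R^d$ \emph{special} if it equals $\ell Q-\ell'Q'$ with $\ell,\ell'$ linear and $Q,Q'$ quadratic. These are the cubics that vanish on a subspace of codimension two, so they form a closed cone. Call $M\in\mathcal P(G)$ \emph{rich} if it has nullity $d$ and, for every tiny $A$, no nonzero special cubic vanishes at all the points $p_v$ with $v\notin A$. Then no nonzero linear or quadratic form vanishes at those points either. Richness is an open condition on the points.

The next proof borrows from Colin de Verdi\`ere \cite{CdV} the use of a large Laplacian and transversality to undo a contraction.

\begin{lmm}\label{rich}
There is a rich matrix.
\end{lmm}

\begin{proof}
Take the sets of Lemma \ref{paths}. Choose a positive definite matrix in $\mathcal S(G)$ with algebraically independent free entries, and let $M_O$ be its principal submatrix on $O$. The submatrix of $M_O$ with rows $O\setminus I_b$ and columns $O\setminus Z$ has a perfect matching: send each vertex on the paths from $I_b$ to $Z$ to its predecessor, and every other vertex to itself. By Lemma \ref{generic}(a) and Jacobi's identity for complementary minors, the map $c\mapsto(M_O^{-1}c)|_Z$ is a bijection from $\R^{I_b}$ to $\R^Z$.

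We successively choose $c_b\in\R^{I_b}$, for $b=1,\dots,d$, so that $\varphi_b=M_O^{-1}c_b$ satisfies $c_{b'}\tr\varphi_b=0$ for all $b'<b$. At step $b$, all but $b-1$ coordinates of $\varphi_b|_Z$ can be prescribed freely. So we can arrange that the points $q_z=(\varphi_1(z),\dots,\varphi_d(z))$ have algebraically independent coordinates for $z$ in a set $Z'\subseteq Z$ of size at least $m-\binom d2$.

A special cubic is described by $d^2+3d$ parameters. If a nonzero one vanishes at $n$ of these points, then comparing transcendence degrees gives $nd\leq d^2+3d+n(d-1)$, that is, $n\leq d^2+3d$. By \eqref{numbers} and Lemma \ref{paths}(b), no nonzero special cubic vanishes on $\{q_z:z\in Z'\setminus A\}$ when $A$ is tiny.

Let $C$ have columns $c_1,\dots,c_d$. The matrix
\[
M_0=\begin{pmatrix}M_O&-C\\-C\tr&C\tr M_O^{-1}C\end{pmatrix}
\]
is positive semidefinite, its lower right block is diagonal, and its kernel has the basis $(\varphi_b,e_b)$. Since $I_b\subseteq N(P_b)$, there is an $\widetilde M\in\mathcal S(G)$ whose quadratic form restricts to $M_0$ on the space $K$ of vectors constant on each $P_b$. Let $L$ be the sum of the Laplacians of the paths $P_b$, so that $\ker L=K$. For $\varepsilon>0$ and $\delta\in\R^{Z'}$, put
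\[
M(\varepsilon,\delta)=\varepsilon^{-1}L+\widetilde M+\diag(\delta)\in\mathcal S(G).
\]
For small $\varepsilon$, its block on $K^\perp$ is positive definite. The Schur complement of this block extends smoothly to $\varepsilon=0$, where it equals $M_0+\diag(\delta)$. Eliminating the block on $O$ as well leaves a symmetric $d\times d$ matrix $\Phi(\varepsilon,\delta)$, smooth near $(0,0)$, with $\Phi(0,0)=0$.

The derivative of $\Phi$ in $\delta$ at $(0,0)$ is $\delta\mapsto\sum_z\delta_zq_zq_z\tr$. It is onto, because no nonzero quadratic form vanishes at all the $q_z$. By the implicit function theorem, $\Phi(\varepsilon,\delta)=0$ has solutions with $\delta\to0$ as $\varepsilon\to0$. These give positive semidefinite matrices of nullity $d$ whose points on $Z'$ tend to the $q_z$. For small $\varepsilon$, they are rich.
\end{proof}

At a rich matrix, the map $\dot M\mapsto\sum_{i,j}\dot M_{ij}p_ip_j\tr$ sends $\mathcal S(G)$ onto the symmetric $d\times d$ matrices. So the rich matrices form a manifold $\mathcal M$ whose tangent space is the kernel of this map. The map remains onto if we use only the diagonal entries outside a given tiny set $A$. Hence the free entries in the columns of $A$ define a submersion on $\mathcal M$. By Baire's theorem and the semicontinuity of rank, we may fix $M\in\mathcal M$ such that:
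\begin{enumerate}
\item[(M1)] for every tiny $A$, the free entries in the columns of $A$ are algebraically independent over $\mathbb Q$;
\item[(M2)] for every $X\subseteq V$, the space of kernel vectors vanishing on $X$ has constant dimension near $M$ in $\mathcal M$.
\end{enumerate}
This will be the matrix of Theorem \ref{ray}. From now on, orthogonality refers to the form $\langle x,y\rangle=x\tr My$. By richness, no nonzero kernel vector is supported on a tiny set $A$. Thus the form is positive definite on $\R^A$.

\begin{lmm}\label{independent}
For every $v$, the points indexed by $N(A_v)$ are linearly independent, and $p_v\neq0$.
\end{lmm}

\begin{proof}
Let $S$ be any set whose points span a space of dimension less than $\Delta$. The kernel vectors vanishing on $S$ form a space of dimension at least two. Choose independent $\zeta,\zeta'$ in it, where the support $C$ of $\zeta$ contains the support of every other vector in the space. Then the points indexed by $N(C)$ lie in the span of those indexed by $S$. We claim that they are independent.

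Let $y=Mw$ be supported on $N(C)$; we must show $y=0$. By (M2), along any smooth curve in $\mathcal M$ through $M$, we can continue $\zeta$ smoothly as a kernel vector vanishing on $N(C)$. Differentiating gives $\dot M\zeta+M\dot\zeta=0$, so $w\tr\dot M\zeta=-y\tr\dot\zeta=0$. This holds for every tangent vector $\dot M$. Hence there is a symmetric bilinear form $Q$ with
\begin{equation}\label{normal}
w_i\zeta_j+w_j\zeta_i=Q(p_i,p_j)\qquad\text{whenever $i=j$ or $ij\in E(G)$.}
\end{equation}
In the same way we obtain a form $Q'$ for $\zeta'$. Taking $i=j$ shows that the special cubic $\zeta'(x)Q(x,x)-\zeta(x)Q'(x,x)$ vanishes at every point of $M$. So it is zero, and $Q(x,x)=2\zeta(x)\eta(x)$ for some $\eta\in\ker M$.

Put $w'=w-\eta$. Then \eqref{normal} reads $w'_i\zeta_j+w'_j\zeta_i=0$, so $w'$ vanishes on $C$ and then on $N(C)$. Therefore $\langle w',w'\rangle=y\tr w'=0$, and $y=Mw'=0$. This proves the claim.

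If $p_v=0$, take $S=\{v\}$. The claim gives $N(C)=\emptyset$, although $C$ is nonempty and misses $v$. This contradicts connectedness.

If the points indexed by $N(A_v)$ are dependent, take $S=N(A_v)$. The claim gives $|N(C)|<|S|$. Since $\zeta$ vanishes on $S$ and the principal submatrix on $A_v$ is nonsingular, $\zeta$ vanishes on $A_v$. So $v\in V\setminus N[C]$. By richness, $C$ is not small. By Lemma \ref{small}(c), $V\setminus N[C]$ is small. It has fewer than $|S|$ neighbors, contrary to the choice of $A_v$.
\end{proof}

\section{Localizing}\label{Localizing}

Fix $\Omega\in\mathcal S(G)$ with $\ker\Omega\supseteq\ker M$.

\begin{lmm}\label{operator}
We have $\Omega=MT$ for a matrix $T$ with $Te_v\in\R^{A_v}$ for every $v$. Each set $\supp(Te_v)+v$ is connected.
\end{lmm}

\begin{proof}
Choose $t\in\R^{A_v}$ so that $Mt$ agrees with $\Omega e_v$ on $A_v$. Their difference lies in the range of $M$ and is supported on $N(A_v)$. It is zero by Lemma \ref{independent}, and we put $Te_v=t$. If $t'$ is the restriction of $t$ to a component of its support, then $\langle t',t\rangle=\langle t',t'\rangle>0$. So that component meets $\supp(Mt)\subseteq N[v]$.
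\end{proof}

Since $\Omega$ is symmetric, $\langle Tx,y\rangle=\langle x,Ty\rangle$. Call $X\subseteq V$ \emph{closed} if $T\R^X\subseteq\R^X$. The \emph{hull} $\overline X$ is the least closed set containing $X$. By Lemmata \ref{nested} and \ref{operator}, the hull $\overline v$ of a vertex is a connected subset of $A_v$. A \emph{class} is a maximal set $Y$ of vertices having the same hull. Note that $\overline Y\setminus Y$ is closed. Two classes \emph{cross} if their hulls touch and neither hull contains the other. In that case each class misses the hull of the other.

The classes with maximal hulls are connected under crossing, because $G$ is connected. There are at least three of them, because two flaps cannot cover $V$. Call a class, and its vertices, \emph{top} if it is joined to these classes by a sequence of crossings.

\begin{lmm}\label{top}
If $Y$ is top, $Y'$ is not, and their hulls touch, then $\overline{Y'}\subseteq\overline Y$.
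\end{lmm}

\begin{proof}
Otherwise $\overline Y\subseteq\overline{Y'}$. Let $Y''$ cross $Y$. Its hull touches $\overline{Y'}$, and so is comparable with it. It cannot contain $\overline{Y'}$, so it lies in $\overline{Y'}$. Repeating this argument puts all top hulls inside $\overline{Y'}$. Then $\overline{Y'}=V$, which is impossible.
\end{proof}

For a class $Y$, let $W_Y$ be the orthogonal complement of $\R^{\overline Y\setminus Y}$ in $\R^{\overline Y}$. It is $T$-invariant, and $\R^X=\sum_{Y\subseteq X}W_Y$ for every closed $X$. It has a basis $(x_y)_{y\in Y}$ with $x_y-e_y\in\R^{\overline Y\setminus Y}$. Let $T_Y$ be the matrix of $T$ in this basis, and let $\Sigma_Y$ be the Gram matrix of the basis. For crossing classes, put $\Gamma_{YY'}=(\langle x_y,x_{y'}\rangle)_{y\in Y,\,y'\in Y'}$. Then
\begin{equation}\label{intertwine}
T_Y\tr\Sigma_Y=\Sigma_YT_Y,\qquad T_Y\tr\Gamma_{YY'}=\Gamma_{YY'}T_{Y'}.
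\end{equation}
Write $\Sigma_Y=\Sigma_Y^0+\Lambda_Y$, where $\Lambda_Y=\diag(M_{yy}:y\in Y)$. The matrices $\Sigma_Y^0$, $\Gamma_{YY'}$ and $\Sigma_{Y'}$ are rational functions of the free entries within $\overline Y\cup\overline{Y'}$, and none of them involves $\Lambda_Y$.

\begin{lmm}\label{nonzero}
The nonzero off-diagonal entries of $\Sigma_Y^0$ form a connected graph on $Y$. If $Y$ and $Y'$ cross, then $\Gamma_{YY'}\neq0$.
\end{lmm}

\begin{proof}
By (M1), it suffices to evaluate these rational functions with $-1$ on every edge and $\Delta+1$ on the diagonal. There, every connected principal submatrix has a positive inverse. So $x_y$ is positive on $y$ and on the components of $\overline Y\setminus Y$ adjacent to $y$, and is zero elsewhere. For distinct $y,z\in Y$, it follows that $\langle x_y,x_z\rangle=(Mx_y)_z<0$ whenever some path from $y$ to $z$ has its interior in $\overline Y\setminus Y$. Since $\overline Y$ is connected, the first assertion follows.

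Put $x=\sum_{y\in Y}x_y$ and $x'=\sum_{y\in Y'}x_y$. Outside $Y$, the vector $Mx$ is negative on $N(\overline Y)$ and zero elsewhere. The vector $x'$ is positive on its support $\overline{Y'}$, which misses $Y$ and meets $N(\overline Y)$. Hence $\langle x,x'\rangle<0$.
\end{proof}

The following is a variant of the genericity argument behind Lin's theorem on structural controllability \cite{Lin}.

\begin{lmm}\label{eigenvector}
Let $\Sigma^0$ and $H$ be symmetric matrices over a field $\mathbb F\subseteq\R$, where the nonzero off-diagonal entries of $\Sigma^0$ form a connected graph. Let $\Lambda$ be diagonal, with entries algebraically independent over $\mathbb F$. If $Hw=\mu(\Sigma^0+\Lambda)w$ with $w\neq0$ and $\mu\neq0$, then the coordinates of $w$ are linearly independent over $\mathbb F$.
\end{lmm}

\begin{proof}
Let $I=\supp w$, and scale $w$ so that one coordinate is $1$. Put $K=\mu^{-1}H-\Sigma^0$, so that $Kw=\Lambda w$. The $|I|$ numbers $\Lambda_{ii}$ with $i\in I$ lie in the field generated over $\mathbb F$ by $\mu$ and the other $|I|-1$ nonzero coordinates of $w$. These generators are therefore algebraically independent. Thus $\mu$ is transcendental over $\mathbb F$, and the $w_i$ with $i\in I$ are linearly independent over $\mathbb F(\mu)$.

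If $w$ has a zero coordinate, choose $j\notin I$ and $i\in I$ with $\Sigma^0_{ji}\neq0$. Then $K_{ji}\neq0$, and $(Kw)_j=0$ is a nontrivial linear relation, a contradiction.
\end{proof}

\begin{lmm}\label{scalar}
There is a real $\lambda$ such that $(T-\lambda)W_Y\perp W_{Y'}$ for all crossing top classes $Y,Y'$.
\end{lmm}

\begin{proof}
Say that a crossing pair $Y,Y'$ is \emph{$\lambda$-null} if $(T_Y-\lambda)\tr\Gamma_{YY'}=0$. This is the desired orthogonality, and by \eqref{intertwine} it is symmetric in $Y$ and $Y'$. Put
\[
H_{YY'}=\Gamma_{YY'}\Sigma_{Y'}^{-1}\Gamma_{YY'}\tr,\qquad K_{YY'}=\Sigma_Y^{-1}H_{YY'}.
\]
The matrix $K_{YY'}$ is nonzero and diagonalizable over $\R$. By \eqref{intertwine}, it commutes with $T_Y$.

\emph{Claim.} Suppose that $T_Y\tr c=\lambda c$ with $c\neq0$. Suppose also that the diagonal entries of $\Lambda_Y$ are algebraically independent over the field generated by $c$, $\Sigma_Y^0$ and $H_{YY'}$. Then $Y,Y'$ is $\lambda$-null.

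Indeed, the range of $T_Y-\lambda$ is invariant under $K_{YY'}$, so it is spanned by eigenvectors $w$ of $K_{YY'}$. Each satisfies $c\tr w=0$, so its eigenvalue is zero by Lemmata \ref{nonzero} and \ref{eigenvector}. Hence $H_{YY'}(T_Y-\lambda)=0$. Since $\Sigma_{Y'}$ is positive definite, the claim follows.

Each step below involves at most three flaps, so (M1) supplies the algebraic independence.

\emph{One pair is null.} Choose distinct classes $Y_1,Y_2,Y_3$ with maximal hulls such that $Y_2$ crosses the other two. Let $w$ be an eigenvector of $K_{Y_2Y_1}$ with nonzero eigenvalue. By Lemma \ref{eigenvector}, no such eigenvector has a zero coordinate, so this eigenspace is a line. Hence $T_{Y_2}w=\lambda w$ for some real $\lambda$. Scale $w$ so that one coordinate is $1$. It is then algebraic over the free entries within $\overline{Y_1}\cup\overline{Y_2}$, a set that misses $Y_3$.

Put $c=\Gamma_{Y_2Y_3}\tr w$. Since $\Gamma_{Y_2Y_3}$ is nonzero and does not involve $\Lambda_{Y_2}$, Lemma \ref{eigenvector} gives $c\neq0$. By \eqref{intertwine}, $T_{Y_3}\tr c=\lambda c$. Moreover, $c$ is algebraic over free entries other than those of $\Lambda_{Y_3}$. By the claim, $Y_3,Y_2$ is $\lambda$-null.

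\emph{All top pairs are null.} Suppose that $Y,Y'$ is $\lambda$-null and that $Y''$ crosses $Y$. Apply the claim to $Y,Y''$, taking for $c$ a nonzero column of $\Gamma_{YY'}$. It shows that $Y,Y''$ is $\lambda$-null. The top classes are connected under crossing, so we are done.
\end{proof}

Replace $\Omega$ by $\Omega-\lambda M$ and $T$ by $T-\lambda I$. This changes neither the closed sets nor the spaces $W_Y$. Call a set \emph{full} if it is the hull of a set of top vertices.

\begin{lmm}\label{dichotomy}
Let $U$ be full and let $Y$ be a class not contained in $U$. Then $TW_Y\perp\R^U$. If $Y$ is not top, then $\overline Y$ does not touch $U$.
\end{lmm}

\begin{proof}
If $Y$ is not top, both assertions follow from Lemma \ref{top}. Let $Y$ be top, and let $Y'\subseteq U$ be a class. Then $\overline Y\not\subseteq\overline{Y'}$. If $\overline{Y'}\subseteq\overline Y\setminus Y$, or if the two hulls do not touch, then $W_Y\perp W_{Y'}$. Otherwise $Y$ and $Y'$ cross, and Lemma \ref{scalar} applies.
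\end{proof}

\section{Deleting}\label{Deleting}

It remains to prove that $T=0$. Suppose not. Choose a class $Y_0$ and a nonzero $g\in TW_{Y_0}$. Put $F=\supp g$, and fix $a\in F$. We will show that $G\setminus a$ has treewidth greater than $k$. Since $\langle g,g\rangle>0$, Lemma \ref{dichotomy} shows that each full set $U$ satisfies exactly one of the following:
\begin{equation}\label{either}
F\subseteq U\text{ and }Y_0\subseteq U;\qquad\text{or}\qquad F\not\subseteq U\text{ and $Mg$ vanishes on $U$.}
\end{equation}

For $X\subseteq V$, let $X^+$ be the hull of the set of top vertices in $X$. By Lemma \ref{dichotomy}, $X\setminus X^+$ does not touch $X^+$. Put
\[
X^\circ=\begin{cases}X^+&\text{if }F\subseteq X^+,\\ X^+\setminus N[F]&\text{otherwise.}\end{cases}
\]
Call $X$ \emph{light} if $X^\circ$ is small. The map $X\mapsto X^\circ$ is monotone, so subsets of light sets are light. The empty set is light, and $V$ is not.

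Call $D\subseteq V$ \emph{good} if $|D\setminus\{a\}|<\theta$. Write $D'\preceq D$ if $D'=D$ or $|D'|<|D|$. If $D$ is good and $D'\preceq D$, then $D'$ is good. Finally, put
\[
D*B=(D\cup N(B))\setminus B,
\]
the result of pushing $D$ past $B$. Note that $(D*B)*B'=D*B'$ when $B\subseteq B'$.

\begin{lmm}\label{push}
Let $B$ and $D$ be disjoint, with $N(B)\subseteq D$.
\begin{enumerate}
\item[(a)] If $\gamma$ is supported in a flap and $M\gamma$ is supported on $B\cup D$, then $D*(B\cup\supp\gamma)\preceq D$.
\item[(b)] $D*B^+\preceq D$.
\end{enumerate}
\end{lmm}

\begin{proof}
For (a), put $E=\supp\gamma\setminus B$ and $J=V\setminus(B\cup D)$. If $E$ is empty, then $D$ is unchanged. Otherwise, since $J$ does not touch $B$, the vector $M(\gamma|_E)$ vanishes on $J$. Hence $|J\cap N[E]|<|E|$: this is trivial if $J$ does not touch $E$, and follows from Lemma \ref{generic}(b) if it does. The new set has size $|D|+|J\cap N[E]|-|E|<|D|$.

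For (b), start with $B\cap B^+$, whose neighbors all lie in $D$. Repeatedly apply (a) with $\gamma=Te_v$, for $v$ in the current set. This is allowed because $M\gamma=\Omega e_v$ is supported on $N[v]$. The process ends at $B^+$.
\end{proof}

\begin{lmm}\label{finish}
Let $U$ be full and let $D\supseteq N(U)$ be good. If $F\subseteq U$, assume that $|D|<\theta$. If every component of $U^\circ\setminus D$ is small, then $U$ is light.
\end{lmm}

\begin{proof}
If $F\subseteq U$, apply Lemma \ref{small}(a). Otherwise, put $D'=(D\setminus F)\cup(N(F)\cap U)$. Then $N(U^\circ)\subseteq D'$ and $U^\circ\setminus D'=U^\circ\setminus D$. By Lemma \ref{small}(a), it suffices to show $|D'|<\theta$. If $F$ does not touch $U$, then $D'\subseteq D\setminus\{a\}$. If it does, then \eqref{either} and Lemma \ref{generic}(b) give $|U\cap N(F)|<|F\cap N(U)|\leq|F\cap D|$. Hence $|D'|<|D|\leq\theta$.
\end{proof}

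\begin{lmm}\label{step}
If $X$ is light, $v\notin X$, and $N[X+v]\setminus X$ is good, then $X+v$ is light.
\end{lmm}

\begin{proof}
We may assume that $v$ is top and $v\notin X^+$, since otherwise $(X+v)^+=X^+$. Put
\[
U=(X+v)^+=X^+\cup\overline v,\qquad B_0=X\setminus X^+,\qquad D=(N[X+v]\setminus X)*X^+.
\]
By Lemma \ref{push}(b), $D$ is good. It misses $X^+\cup B_0$, and it contains $v$, $N(X^+)$ and $N(B_0)$. Also $N[v]\subseteq X^+\cup B_0\cup D$.

For $u\in\overline v$, let $\gamma_u$ be $Te_u$ minus its orthogonal projection onto $\R^{X^+\cap\overline v}$. The space $T\R^{\overline v}$ is a sum of spaces $TW_Y$. By Lemma \ref{dichotomy}, each of these lies in $\R^{X^+\cap\overline v}$ or is orthogonal to $\R^{X^+}$. Therefore $\gamma_u\perp\R^{X^+}$, and $M\gamma_u$ is supported on $(N[u]\cup N(X^+))\setminus X^+$. Note that $\gamma_u$ agrees with $Te_u$ outside $X^+$, and that $\gamma_u=0$ for $u\in X^+$.

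Starting from $B_0$, add $\supp\gamma_v$. Then keep adding $\supp\gamma_u$ for every $u\in\overline v$ in the current set. Lemma \ref{push}(a) applies at each stage. We end with a set $B$, where $B_0\subseteq B\subseteq B_0\cup\overline v$, such that $D'=D*B\preceq D$. Since $X^+$ is closed, the definition of $\overline v$ gives $\overline v\setminus X^+\subseteq B+v$. Thus $B$ contains the support of every $\gamma_u$.

The vertices of $B\setminus U$ are not top, so they do not touch $U$, by Lemma \ref{dichotomy}. It follows that $N(U)\subseteq D'$. Every component of $U\setminus D'$ lies in $B\cap\overline v$, which is small, or in $X^+\setminus N[B]$. By Lemma \ref{finish}, it now suffices to check that $U^\circ\cap(X^+\setminus N[B])\subseteq X^\circ$, and that $|D'|<\theta$ if $F\subseteq U$.

\emph{Case 1: $F\not\subseteq U$.} Then $U^\circ\cap X^+=X^\circ$.

\emph{Case 2: $F\subseteq X^+$.} Then $X^+=X^\circ$. Also $a\notin D$, so $|D'|\leq|D|<\theta$.

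\emph{Case 3: $F\subseteq U$ but $F\not\subseteq X^+$.} By \eqref{either}, $Y_0\subseteq\overline v$ and $g\perp\R^{X^+}$. So $g$ is a linear combination of the $\gamma_u$, and $F\subseteq B$. Hence $X^+\setminus N[B]\subseteq X^\circ$. Also $a\notin D'$, so $|D'|<\theta$.
\end{proof}

\begin{lmm}\label{join}
If $X_1,X_2$ are light and do not touch, and $N(X_1\cup X_2)$ is good, then $X_1\cup X_2$ is light.
\end{lmm}

\begin{proof}
Number the sets so that $F\subseteq X_1^+$ implies $F\subseteq X_2^+$. Put
\[
X_3=X_2\setminus N[X_1^+],\qquad D_1=N(X_1\cup X_2)*X_1^+,\qquad D_2=D_1*X_3^+,\qquad U=X_1^+\cup X_3^+.
\]
The set $D_1$ misses $X_3$ and contains $N(X_3)$. Two applications of Lemma \ref{push}(b) give $D_2\preceq D_1\preceq N(X_1\cup X_2)$, so $D_1$ and $D_2$ are good. We have $N(U)\subseteq D_2$, and every component of $U\setminus D_2$ lies in $X_3^+$ or in $X_1^+\setminus N[X_3^+]$.

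If $F\not\subseteq U$, every component of $U^\circ\setminus D_2$ therefore lies in $X_2^\circ$ or in $X_1^\circ$. Suppose instead that $F\subseteq U$. By \eqref{either}, $F\subseteq X_1^+$ or $F\subseteq X_3^+$. In both cases, $X_3^+\subseteq X_2^+=X_2^\circ$ and $X_1^+\setminus N[X_3^+]\subseteq X_1^\circ$. Moreover, $a\notin D_1$ or $a\notin D_2$, so $|D_2|<\theta$. Thus Lemma \ref{finish} always applies, and $U$ is light.

The set $X=X_1\cup X_1^+\cup X_3$ has $X^+=U$, so it is light. Since $N[X\cup X_2]\setminus X\subseteq D_1$, Lemma \ref{step} lets us add the remaining vertices of $X_2$ one at a time. The resulting light set contains $X_1\cup X_2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ray}]
Assertion (i) follows from (M1), and (ii) from Lemma \ref{independent}.

For (iii), suppose as above that $T\neq0$. By minimality, $G\setminus a$ has a rooted tree decomposition whose bags $D_t$ have at most $k+1=\theta-1$ vertices. So every $D_t+a$ is good. Let $X_t$ be the set of vertices of $G\setminus a$ that occur only in the bags of $t$ and its descendants.

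We show from the leaves upward that $X_t$ is light. The sets $X_s$, for the children $s$ of $t$, pairwise do not touch, and their neighbors lie in $D_t+a$. By Lemma \ref{join}, their union $X_t\setminus D_t$ is light. Since $N(X_t)\subseteq D_t+a$, Lemma \ref{step} lets us add the vertices of $X_t\cap D_t$ one at a time.

At the root, we find that $V\setminus\{a\}$ is light. One more application of Lemma \ref{step} shows that $V$ is light, a contradiction. Hence $T=0$, and the original matrix $\Omega$ equals $\lambda M$.
\end{proof}

\section{Characterizing}\label{Characterizing}

We use two standard dualities. The completable $G$-partial matrices form a closed convex cone, whose dual under the trace pairing is $\mathcal P(G)$. The Euclidean assignments also form a closed convex cone. Its dual, under the pairing $-\sum_{ij\in E(G)}\Omega_{ij}\ell_{ij}$, is
\[
\mathcal P_0(G)=\{\Omega\in\mathcal P(G):\Omega\mathbf 1=0\}.
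\]

\begin{proof}[\bf Proof of Theorem \ref{main}]
$(A_k)\rightarrow(0_k)$ and $(A_k)\rightarrow(E_k)$. Write $G$ as a clique-sum of cliques and graphs of treewidth at most $k$. Realize the data on each summand by Gram vectors or by points. Two realizations of a shared clique are congruent, so the realizations can be glued along it by an isometry of a large enough space.

$(\neg A_k)\rightarrow(\neg0_k)$. In the given decomposition of $G$, some summand of maximum degree at most $\Delta$ has treewidth greater than $k$. Let $H$ be a minimal induced subgraph of that summand with treewidth greater than $k$. It is not a clique, since $\Delta\leq k$. Take the matrix $M$ of Theorem \ref{ray} for $H$, and extend it by zeros to $G$.

Let $\mathcal C$ be the sum of the cones $\mathcal P(G')$, where $G'$ ranges over the cliques of $G$ and its induced subgraphs of treewidth at most $k$. This cone is closed, because the trace of a sum bounds its positive semidefinite summands. Suppose that $M\in\mathcal C$. Each summand of $M$ annihilates $\ker M$. Since $H$ is induced, each summand lies in $\mathcal S(H)$, and so is a multiple of $M$. A nonzero summand then forces $H\subseteq G'$, which is impossible. Thus $M\notin\mathcal C$.

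Choose a linear functional on $\mathcal S(G)$ that is nonnegative on $\mathcal C$ and negative at $M$. By duality, it is a $G$-partial matrix that is completable on every $G'$ but not on $G$.

$(\neg A_k)\rightarrow(\neg E_k)$. Take $H$ and $M$ as before, and let $\zeta$ be given by Theorem \ref{ray}(ii). The matrix $\diag(\zeta)M\diag(\zeta)$ lies in $\mathcal P_0(H)$ and still has property (iii). Repeat the preceding argument with $\mathcal P_0$ in place of $\mathcal P$.
\end{proof}

A real partial matrix with a complex Hermitian positive semidefinite completion also has a real one, obtained by taking real parts. The gluing argument works over $\mathbb C$ as well. So Theorem \ref{main} remains true when $(0_k)$ is stated for complex Hermitian matrices.

\end{document}
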